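# HOW MUCH CAN PRIVACY PRECONDITIONING GAIN? SHARP BOUNDS FOR SMOOTH LINEAR TASK FAMILIES WITH A COMMON FEATURE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy preconditioning chooses a public representation for the accuracy of a later differentially private learner, instead of for prediction loss alone. We determine how large its benefit can be. We study task-averaged excess risk in linear regression with bounded labels, one feature distribution common to all tasks, and task and noise densities of bounded Fisher information. These distributions are public. Under $\varepsilon^2/2$-zero-concentrated differential privacy with $\varepsilon<1$, the largest factor by which a representation of dimension $k$ can beat the unregularized representation of dimension $K\ge k$, each used by its best private learner, is
$$\Theta\Big(1+\sqrt{k/(K\varepsilon)}\Big).$$
The constants depend only on the Fisher-information bound. The upper bound allows nonlinear competing representations with linear heads. The lower bound is an explicit task family. On it, either projected-norm penalty of Anonymous (2026), with a large weight and one step of DP-SGD, achieves the factor $\Omega(\sqrt{k/(K\varepsilon)})$ against every private learner on the unregularized features. We also show that, in this model, a large gain requires both approximation error and heavy-tailed features. For $(\varepsilon,\delta)$-differential privacy with $n$ records and $\delta\le n^{-2}$, the upper bound loses at most a factor $O(\log(1/\delta))$.

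## 1 Introduction

In two-stage private learning, public tasks are used to fit a representation $x\mapsto Ux$. The representation is frozen, and each private task fits a head $v$ that predicts $v^\top Ux$. Anonymous (2026) propose *privacy preconditioning*: the public stage should give up some predictive accuracy if this makes the private stage easier. They penalize either the average squared norm of $Ux$ (*AvgSq*) or its maximum norm (*Max*). They prove upper bounds on the risk of differentially private stochastic gradient descent (DP-SGD), and they report an 8.8% improvement on a synthetic family.

Those results leave the size of the possible benefit open. An upper bound on risk does not show that the unregularized representation does worse. An improvement measured with DP-SGD might disappear under a better private optimizer. We therefore ask: *by what factor can any public preparation beat the unregularized representation, when each is followed by its best private learner?*

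We answer this question for linear tasks with bounded labels, a known common feature distribution, and task and noise densities whose Fisher information is at most $\kappa$. In this introduction, $\kappa\ge48$ is a constant, $\varepsilon<1$, and privacy means $\varepsilon^2/2$-zero-concentrated differential privacy (zCDP).

The source of the gain is an interaction between rare records and compression. Rare records can carry most of the variance of a feature. A private learner cannot rely on them, so it must infer that feature's coefficient from typical records, on which the feature is small. Unregularized training may merge this feature with another small one, because doing so lowers prediction loss. After the merge, typical records no longer identify the coefficient, and no private optimizer can recover it.

**Contributions.** We prove that the worst-case gain at equal dimension is $\Theta(\varepsilon^{-1/2})$, for every representation dimension. If the unregularized representation has dimension $K$ and its competitor has dimension $k\le K$, the worst-case gain is $\Theta(1+\sqrt{k/(K\varepsilon)})$. Thus widening by a factor of order $1/\varepsilon$ is necessary and sufficient to reduce it to a constant.

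The upper bound comes from an inequality that holds for every frozen representation. If $U$ has approximation error $A$, and some private learner with access to all features has risk $R$, then a private learner that sees only $Ux$ and the labels achieves risk
$$O\big(A+R+\sqrt{AR/\varepsilon}\big).$$
No dimension or condition number appears.

For the lower bound, we construct a family on which the population AvgSq and Max objectives, with a sufficiently large penalty weight, attain the gain $\Omega(\sqrt{k/(K\varepsilon)})$. Finally, we show that there is no gain over a representation with zero approximation error, and at most a constant gain under a fourth-moment condition. Section 5 states the results, and the appendices prove them.

## 2 Related Work

**Public representations for private learning.** Good features and public pretraining are known to help private training (Tramèr & Boneh, 2021; Ganesh et al., 2023). Bao et al. (2022) show that dropping a feature can help under particular noise mechanisms. Besides Anonymous (2026), the closest work is Thaker et al. (2024). For isotropic Gaussian features, they prove upper and lower bounds for private regression in an estimated subspace, in which the subspace error adds to the private estimation error. We show that such additivity fails for general features, and we identify the missing term. We know of no earlier matching bounds on the value of choosing a representation for privacy.

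**Private regression with general features.** Duchi & Ruan (2024), in the one-dimensional local model, and Chen et al. (2025), in general dimension, show that first-moment analogues of the covariance govern private regression. The latter characterization allows factors polynomial in the dimension and does not require a known feature distribution. Our example uses their insight that frequent small features can be more useful under privacy than rare large ones. Our question concerns the information lost by freezing a representation, and a sharp answer needs dimension-free comparisons. The loss is a form of omitted-variable bias. It is related to the amplification of misspecification under covariate shift (Amortila et al., 2024), although here the training and test distributions agree.

**Proof techniques.** Our first lemma combines the van Trees identity (Gill & Levit, 1995) with score correlations, as in Cai et al. (2023). Using a mechanism's own error covariance as the covariance of Gaussian noise is an idea of Edmonds et al. (2020) and Nikolov & Tang (2023), who treat oblivious and unbiased mechanisms respectively. Our lower bound uses the standard fact that private algorithms are insensitive to events of probability much less than $1/(n\varepsilon)$ (Barber & Duchi, 2014).

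## 3 Problem Setup and Preliminaries

**Tasks and prediction.** Features $x\in\mathbb R^d$ have law $P$, with finite second moment $\Sigma\succ0$. A task has coefficient $w=W\theta$, where $W\in\mathbb R^{d\times p}$ is fixed and $\theta$ is random. Its labels are
$$y=w^\top x+\nu,$$
with $\theta,x,\nu$ independent. The private sample consists of $n$ records that are independent given $\theta$. Learners may depend on $W$ and on the three distributions, which corresponds to unlimited public data.

**Assumption 1 ($\kappa$-regular family).** *Almost surely $|y|\le1$. The task parameter and the noise satisfy $\mathbb E\theta\theta^\top=I$ and $\mathbb E\nu=0$. They have compactly supported $C^1$ densities $\pi$ and $\varphi$, and for some $\kappa\ge1$,*
$$\int\frac{\nabla\pi\,\nabla\pi^\top}{\pi}\preceq\kappa I,\qquad \int\frac{(\varphi')^2}{\varphi}\le\kappa .$$

The first inequality is in the semidefinite order, so a product density incurs no dimension factor. The second limits the signal-to-noise ratio of a single record.

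**Privacy.** Neighboring datasets differ by replacing one record, and $0<\varepsilon<1$. All results hold under either of two conventions, used for both sides of each comparison.

- *Concentrated privacy.* Private means $\varepsilon^2/2$-zCDP: for every $\rho>1$, neighboring output laws have order-$\rho$ Rényi divergence at most $\rho\varepsilon^2/2$. Set $L=1$.
- *Approximate privacy.* Private means $(\varepsilon,\delta)$-DP, where $0<\delta\le n^{-2}$ and $n\ge\kappa$. Set $L=2\ln(2/\delta)$.

Let $s=2\sqrt L/(n\varepsilon)$. Adding $\mathcal N(0,s^2I)$ to an average of per-record vectors of norm at most one is private (Bun & Steinke, 2016, Proposition 1.6; Dwork & Roth, 2014, Theorem A.1). The symbols $c,C,C_0$ denote positive absolute constants.

**Representations and risks.** The risk of a learned predictor $\hat h$ is $\mathbb E(\hat h(x)-w^\top x)^2$. The expectation is over the task, the sample, the learner's randomness, and a fresh $x$. Let $\mathcal U_K=\{U\in\mathbb R^{K\times d}:UU^\top=I\}$, and define:

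- $A(U)=\mathbb E_\theta\min_v\mathbb E_x(v^\top Ux-w^\top x)^2$, the approximation error, and $A_K=\min_{\mathcal U_K}A(U)$.
- $R(U)$, the infimum risk of private learners that receive $(Ux_i,y_i)_{i\le n}$ and predict $v^\top Ux$.
- $R_k^\star$, the infimum risk of private learners that receive the full records and output a function in a publicly chosen $k$-dimensional subspace of $L^2(P)$.

The benchmark $R_k^\star$ covers every $k$-dimensional representation, linear or not, with a linear head. Unregularized public training minimizes $A(U)$. To allow inexact minimization, we call $U$ *unregularized* if it belongs to
$$\mathcal U_K^0=\Big\{U\in\mathcal U_K: A(U)\le\big(1+\tfrac1{4K}\big)A_K\Big\}.$$

**Whitened coordinates.** Put $\bar x=\Sigma^{-1/2}x$, $B=\Sigma^{1/2}W$, and $a=W^\top x=B^\top\bar x$. The predictor $t^\top\bar x$ has excess loss $\|t-B\theta\|^2$. Conditioning $y^2\le1$ on $x$, and then on $\theta$, gives
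$$\|a\|\le1,\qquad\|B\theta\|\le1\qquad\text{almost surely.}\tag{1}$$

Let $\Pi_U$ project onto the row space of $U\Sigma^{1/2}$. Observing $Ux$ is equivalent to observing $\Pi_U\bar x$. We have
$$A(U)=\|(I-\Pi_U)B\|_F^2,\qquad\text{and we define}\qquad \alpha(U)=\|(I-\Pi_U)B\|_{\rm op}^2 .$$
If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $BB^\top$, then $A_K=\sum_{j>K}\mu_j$.

Projecting a predictor in $L^2(P)$ onto the linear functions cannot increase its risk. In the definition of $R_k^\star$ we may therefore assume that the output is $\hat t^\top\bar x$, with $\hat t$ in a fixed subspace of dimension at most $k$. In particular, $R_k^\star\ge A_k$, and $R_d^\star$ is the unrestricted private optimum.

## 4 Methodology

### 4.1 Moving a private learner onto frozen features

Our upper bounds use a single noisy average. Suppose that a weight function $\psi:\mathbb R^d\to\mathbb R^d$ and a matrix $N\succeq0$ satisfy $\psi(x)\psi(x)^\top\preceq N$ almost surely. Let $\bar\psi(z)=\mathbb E[\psi(x)\mid Ux=z]$. The learner computes
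$$\hat t=\frac1n\sum_{i=1}^n y_i\,\bar\psi(Ux_i)+\mathcal N(0,s^2N)\tag{2}$$
and predicts $\hat t^\top\Pi_U\bar x$.

We first extract $\psi$ from an arbitrary competing learner. Passing from $\psi$ to $\bar\psi$ creates bias, which can be large in directions where $\mathbb E\psi\psi^\top$ is large. An accurate competitor has few such directions. In those directions we substitute ridge-regression weights, which do not amplify approximation error and cost $O(s)$ per direction. Balancing the two costs produces the square root.

### 4.2 A task family that rewards preconditioning

Fix $k\le K$ and $\kappa\ge48$, and set
$$d=K+k,\quad \tau=\sqrt{48/\kappa},\quad q=\frac1{100n\varepsilon},\quad \gamma^2=\tau\sqrt{\frac{kq}{Kn}},\quad r=\gamma\sqrt d .$$
Split $\mathbb R^d$ into blocks of sizes $k$, $k$, and $K-k$, indicated by superscripts.

Let $f(u)\propto(1-4u^2)_+^4$. This density has variance $1/44$ and Fisher information $48$. The noise is $\tau$ times a draw from $f$. The $d$ coordinates of $\theta$ are independent draws from $f$, multiplied by $\sqrt{44}$.

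Let $\xi$ be uniform on the sphere of radius $r$ in $\mathbb R^d$. Independently, let $\zeta$ equal each of $\pm e_1,\dots,\pm e_k$ with probability $q/2$, and zero otherwise. Define
$$\tilde x=\xi+\zeta,\qquad \tilde w=\tfrac1{16}\big(\theta^{(1)},\ \theta^{(1)}+\theta^{(2)},\ 2\theta^{(3)}\big),\qquad x=T\tilde x,\qquad w=T^{-1}\tilde w,\tag{3}$$
where $T=\operatorname{diag}(I_k,(4/r)I_K)$. The scaling $T$ does not affect the optimal risks. It makes the norm penalties favor the first block.

For intuition, take $k=K=1$ and $\varepsilon$ small. Unregularized training selects approximately the feature $\tilde x_1+\tilde x_2$, whose approximation error is about half that of $\tilde x_1$. Typical records then reveal little beyond $\tilde w_1+\tilde w_2$. Prediction on the rare records requires $\tilde w_1$ itself, which the penalized feature $\tilde x_1$ allows the learner to estimate.

## 5 Theoretical Analysis

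### 5.1 An upper bound for every public preparation

**Theorem 1 (Private risk on a frozen representation).** *Under Assumption 1, for every representation $U$ and every $1\le k\le d$,*
$$R(U)\le C\left[A(U)+\kappa L\,R_k^\star+\sqrt{\frac{\kappa\sqrt L}{\varepsilon}\,\min\{A(U),\,k\alpha(U)\}\;R_k^\star}\ \right].\tag{4}$$

The first term is the approximation error. The second is the cost of replacing the competitor by a noisy average. The third measures the interaction between privacy and the discarded features. The theorem applies to any $U$, including one fitted on a finite public sample.

**Theorem 2 (Largest possible gain).** *Under Assumption 1, for $1\le k\le K\le d$ and every $U\in\mathcal U_K^0$,*
$$R(U)\le C\left(\kappa L+L^{1/4}\sqrt{\frac{\kappa k}{K\varepsilon}}\right)R_k^\star.\tag{5}$$

Appendices A.1–A.4 prove both theorems.

### 5.2 The projected-norm penalties attain the bound

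After optimizing the heads and dropping a constant, the population objectives of Anonymous (2026) are
$$A(U)+\lambda\,\mathbb E\|Ux\|^2\quad\text{(AvgSq)},\qquad A(U)+\lambda\max_{x\in\operatorname{supp}P}\|Ux\|\quad\text{(Max)}.\tag{6}$$

**Theorem 3 (Matching example).** *Let $1\le k\le K$, $\kappa\ge48$, and $n\ge C_0(\kappa K^4+KL)/\varepsilon^2$. The family (3) satisfies Assumption 1 and $\|x\|\le5$. Moreover:*

1. *Every $U\in\mathcal U_K^0$ has $R(U)\ge c\,k/(n\varepsilon)$.*
2. *For all sufficiently large $\lambda$, let $U$ minimize either objective in (6) over $\mathcal U_k$. One private full-batch step of DP-SGD on $Ux$, with a public step size and clipping threshold, has risk at most $\frac Cn\sqrt{kK/(\kappa\varepsilon)}$.*

*The ratio of the two risks is therefore at least $c\sqrt{\kappa k/(K\varepsilon)}$.*

Appendix B gives the proof. Part 1 holds for all private learners, so whitening, adaptive clipping, or further dimension reduction cannot repair the unregularized features.

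Under concentrated privacy, Theorems 2 and 3 match up to absolute constants whenever $48\le\kappa\le k/(K\varepsilon)$. For fixed $\kappa\ge48$, they give
$$\sup\frac{R(U)}{R_k^\star}=\Theta\left(1+\sqrt{\frac{k}{K\varepsilon}}\right).\tag{7}$$
The supremum is over $n$, $d$, all $\kappa$-regular families with $W\neq0$, and $U\in\mathcal U_K^0$. It is at least one because, by part 1 of the next proposition, the ratio equals one when $W$ has rank $k$.

### 5.3 Conditions that rule out a large gain

**Proposition 1 (Realizable families and light tails).** *Let Assumption 1 hold, and let $U$ be any representation.*

1. *If $A(U)=0$, then $R(U)=R_d^\star$.*
2. *If $\mathbb E(u^\top x)^4\le\beta\,(\mathbb E(u^\top x)^2)^2$ for all $u$, then $R(U)\le C\,(A(U)+\beta\kappa L\,R_d^\star)$. In particular, $R(U)\le C\beta\kappa L\,R_k^\star$ whenever $U\in\mathcal U_K^0$ and $k\le K$.*

The risk theorems of Anonymous (2026) assume a realizable shared model. When its tasks have a common feature law and independent noise, part 1 shows that the true subspace already supports an optimal private learner. Any gain over that subspace must come from a suboptimal private algorithm. Part 2 shows that the growth in $1/\varepsilon$ also requires heavy tails, in the sense of a large ratio $\beta$. Appendix A.5 proves both parts.

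## 6 Discussion and Limitations

Anonymous (2026) report no gain on their realizable bounded-anisotropic family and a modest gain on a light-tailed family whose rank exceeds $k$. They attribute their largest real-data gain to dimension reduction. This pattern agrees qualitatively with Proposition 1. Our results do not predict those measurements: the constants are unspecified, and the experiments use task-dependent feature laws and mostly $\varepsilon\ge1$.

The upper bounds concern optimal learners with exact public knowledge of the distributions. We do not bound the public data or computation needed to construct the weights in (2), and we do not claim that plain DP-SGD satisfies (4). The example is a worst case, with coordinate scales chosen to suit the penalties.

Two gaps remain. When $\kappa>k/(K\varepsilon)$, we do not determine the sharp dependence on $\kappa$. Under approximate privacy, the bounds can differ by a further factor of order $L$. Extending the upper bound to task-dependent feature laws is also open.

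## 7 Conclusion

Privacy preconditioning can preserve information that unregularized training destroys and that no private optimizer can restore. For $\kappa$-regular families with a common feature law, fixed $\kappa$, and concentrated privacy, its largest benefit at equal dimension is of order $\varepsilon^{-1/2}$. The two existing projected-norm penalties attain this order on an explicit family, and no other public preparation with a linear head can exceed it.

## A Upper Bounds on the Gain

We use two elementary facts. First, for square-integrable random vectors $X,Y$, Cauchy–Schwarz applied to each column gives
$$\|\mathbb E XY^\top\|_F^2\le\|\mathbb E XX^\top\|_{\rm op}\;\mathbb E\|Y\|^2.\tag{8}$$
Second, $bb^\top\preceq N$ holds exactly when $b$ lies in the ellipsoid $\mathcal E_N=\{N^{1/2}u:\|u\|\le1\}$.

### A.1 Weights from an arbitrary private learner

**Lemma 1 (Linearization).** *Suppose that a private learner on the full records outputs $\hat t$ in a subspace $S$, and that $\mathbb E\|\hat t-B\theta\|^2\le R$. Then there exist $\psi:\mathbb R^d\to S$ and $N\succeq0$ such that $\psi\psi^\top\preceq N$ everywhere and*
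$$\|B-\mathbb E\psi a^\top\|_F^2\le C\kappa R,\qquad \mathbb E\|\psi\|^2\le\kappa nR,\qquad \operatorname{Tr}N\le4\kappa n^2\varepsilon^2R.\tag{9}$$

*Proof.* By (1), projecting $\hat t$ onto the unit ball does not increase its error. We may thus assume that $Z=\hat t-B\theta$ has norm at most 2. Let $\Omega=\mathbb EZZ^\top$, and define
$$\ell_0=-\frac{\nabla\pi(\theta)}{\pi(\theta)},\qquad\ell_i=-\frac{\varphi'(\nu_i)}{\varphi(\nu_i)},\qquad\psi_i(x)=\mathbb E[Z\ell_i\mid x_i=x],\qquad\psi^\circ=\sum_{i=1}^n\psi_i .$$
The scores $\ell_1,\dots,\ell_n$ are centered and have variance at most $\kappa$. They are independent of each other, of $\theta$, and of the features. Hence $\psi_i(x)=\mathbb E[\hat t\,\ell_i\mid x_i=x]\in S$.

*Bias.* Given the features, $\theta$ and the labels have joint density $g=\pi(\theta)\prod_i\varphi(y_i-\theta^\top a_i)$. Its gradient is $\nabla_\theta g=g\,(\sum_i\ell_ia_i-\ell_0)$, and this gradient vanishes wherever $g$ does. The law of $\hat t$ given the records does not depend on $\theta$. Integration by parts in $\theta$ therefore gives
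$$B=\mathbb E\Big[Z\Big(\sum_i\ell_ia_i-\ell_0\Big)^{\!\top}\Big]=\mathbb E\psi^\circ a^\top-\mathbb EZ\ell_0^\top .$$
By (8), $\|B-\mathbb E\psi^\circ a^\top\|_F^2\le\kappa R$.

*Second moment.* Let $M=\sum_i\mathbb E\|\psi_i\|^2$ and $Y=\sum_i\psi_i(x_i)\ell_i$. Then $\mathbb E\langle Z,Y\rangle=M$. Cross terms vanish, so $\mathbb E\|Y\|^2\le\kappa M$. Cauchy–Schwarz gives $M\le\kappa R$, and therefore $\mathbb E\|\psi^\circ\|^2\le nM\le\kappa nR$. Together with the bias bound and (1), this also yields
$$\mathbb E\|a\|^2=\|B\|_F^2\le\big(\sqrt{\kappa R}+\sqrt{\kappa nR}\big)^2\le4\kappa nR.\tag{10}$$

*Range.* Fix $i$. Let $F$ be the law of $(\theta,\hat t)$. Let $F_{x,\nu}$ be its law when record $i$ is replaced by $(x,w^\top x+\nu)$. These laws are mixtures, with common weights, of output laws on neighboring datasets. We claim that for every unit vector $u$,
$$\big|\mathbb E_{F_{x,\nu}}u^\top Z-\mathbb E_Fu^\top Z\big|\le2\varepsilon\sqrt{u^\top\Omega u}+4\delta,\tag{11}$$
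where $\delta=0$ under concentrated privacy.

Under concentrated privacy, joint convexity gives $\chi^2(F_{x,\nu}\|F)\le e^{\varepsilon^2}-1\le2\varepsilon^2$. Cauchy–Schwarz then proves (11). Under approximate privacy, every function $h$ with values in $[0,2]$ satisfies
$$|\mathbb E_{F_{x,\nu}}h-\mathbb E_Fh|\le(e^\varepsilon-1)\mathbb E_Fh+2\delta.$$
Apply this to the positive and negative parts of $u^\top Z$, and use $e^\varepsilon-1\le2\varepsilon$.

Since $\ell_i$ is centered, $\psi_i(x)$ is the average over $\nu_i$ of $\ell_i\,(\mathbb E_{F_{x,\nu_i}}Z-\mathbb E_FZ)$. Let $\Pi_S$ project onto $S$, and set $N=4\kappa n^2\varepsilon^2\,\Pi_S\Omega\Pi_S$. Using $\mathbb E|\ell_i|\le\sqrt\kappa$ and summing over $i$, we obtain
$$|u^\top\psi^\circ(x)|\le\sqrt{u^\top Nu}+4\sqrt\kappa\,n\delta\qquad\text{for every unit }u\in S.$$
The first term is the support function of $\mathcal E_N$. Thus $\psi^\circ(x)$ is within distance $4\sqrt\kappa\,n\delta$ of $\mathcal E_N$.

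Let $\psi(x)$ be the nearest point of $\mathcal E_N$ to $\psi^\circ(x)$. Since $0\in\mathcal E_N$, we have $\|\psi\|\le\|\psi^\circ\|$. Under concentrated privacy, $\psi=\psi^\circ$. Under approximate privacy, (10), $\delta\le n^{-2}$, and $n\ge\kappa$ give
$$\|\mathbb E(\psi-\psi^\circ)a^\top\|_F^2\le16\kappa n^2\delta^2\cdot4\kappa nR\le64\kappa R.$$
This proves (9). □

### A.2 Risk of the weighted average

**Lemma 2.** *Let $\psi\psi^\top\preceq N$ almost surely, and put $b=a-\mathbb E[a\mid Ux]$. Then*
$$R(U)\le A(U)+2\|B-\mathbb E\psi a^\top\|_F^2+2\|\mathbb E\psi b^\top\|_F^2+\frac{\mathbb E\|\psi\|^2}{n}+s^2\operatorname{Tr}N.\tag{12}$$
*Moreover, $\mathbb E\|b\|^2\le A(U)$ and $\|\mathbb Ebb^\top\|_{\rm op}\le\alpha(U)$.*

*Proof.* Use the learner (2). By convexity, $\bar\psi$ lies in $\mathcal E_N$ almost surely. Set it to zero on the exceptional set, and clip labels to $[-1,1]$. On every dataset, each summand is now $N^{1/2}$ times a vector of norm at most one. The learner is a post-processing of the Gaussian mechanism of Section 3, so it is private.

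The conditional mean of its output is
$$\mathbb E[\hat t\mid\theta]=\mathbb E[\bar\psi a^\top]\theta=(\mathbb E\psi a^\top-\mathbb E\psi b^\top)\theta.$$
Since $\mathbb E\theta\theta^\top=I$, the averaged squared bias is at most the sum of the second and third terms in (12). The variance is at most the sum of the last two terms. Finally,
$$\|\Pi_U\hat t-B\theta\|^2\le\|\hat t-B\theta\|^2+\|(I-\Pi_U)B\theta\|^2,$$
which proves (12).

The vector $B^\top\Pi_U\bar x$ is a function of $Ux$, and conditional expectation minimizes squared error in every direction. Hence $\mathbb Ebb^\top\preceq B^\top(I-\Pi_U)B$. Taking the trace and the operator norm finishes the proof. □

### A.3 Proof of Theorem 1

Fix $R>R_k^\star$, and take $\psi,N$ from Lemma 1 with $\dim S\le k$. Write $A=A(U)$, $\alpha=\alpha(U)$, and $V=\mathbb E\psi\psi^\top$. At most $k$ of the eigenvalues $\omega_j$ of $V$ are nonzero, and $\operatorname{Tr}V\le\kappa nR$.

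If $A=0$ or $V=0$, then $\mathbb E\psi b^\top=0$, and Lemma 2 already gives $R(U)\le A+C\kappa LR$. Assume that both are nonzero.

*Ridge weights.* Let $\Lambda=\mathbb Eaa^\top=B^\top B$ and $G=B(\Lambda+sI)^{-1}$. The singular value decomposition of $B$ shows that
$$B-G\Lambda=sG,\qquad\|G\|_{\rm op}^2\le\frac1{4s},\qquad G\Lambda G^\top\preceq I.\tag{13}$$

*Combining the weights.* For $h>0$, let $\Pi$ project onto the eigenvectors of $V$ with $\omega_j>h$. Its rank $m$ is at most $\operatorname{Tr}V/h$. Define
$$\psi'=(I-\Pi)\psi+\Pi Ga,\qquad N'=2(I-\Pi)N(I-\Pi)+2\,\Pi GG^\top\Pi .$$
By (1), $\psi'\psi'^\top\preceq N'$ almost surely. The two summands of $\psi'$ lie in orthogonal subspaces. Equations (9) and (13) give
$$\begin{aligned}
\|B-\mathbb E\psi'a^\top\|_F^2&\le C\kappa R+s^2\|\Pi G\|_F^2\le C\kappa R+ms/4,\\
\mathbb E\|\psi'\|^2/n&\le\kappa R+m/n\le\kappa R+ms,\\
s^2\operatorname{Tr}N'&\le32\kappa LR+ms/2 .
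\end{aligned}$$
For the remaining term, apply (8) in both orders to $(I-\Pi)\psi$ and $b$, and once to $\Pi Ga$ and $b$:
$$\|\mathbb E\psi'b^\top\|_F^2\le\min\Big\{hA,\ \alpha\sum_{\omega_j\le h}\omega_j\Big\}+A .$$
Lemma 2 now yields, for every $h>0$,
$$R(U)\le C\Big[A+\kappa LR+ms+\min\Big\{hA,\ \alpha\sum_{\omega_j\le h}\omega_j\Big\}\Big].$$

*Choosing the threshold.* With $h=\sqrt{s\operatorname{Tr}V/A}$,
$$ms+hA\le2\sqrt{As\operatorname{Tr}V}.$$
With $h=s/\alpha$,
$$ms+\alpha\sum_{\omega_j\le h}\omega_j=\sum_j\min\{s,\alpha\omega_j\}\le\sum_j\sqrt{s\alpha\omega_j}\le\sqrt{k\alpha s\operatorname{Tr}V}.$$
Take the better choice, substitute $s\operatorname{Tr}V\le2\kappa\sqrt L\,R/\varepsilon$, and let $R$ decrease to $R_k^\star$. □

### A.4 Proof of Theorem 2

We have $A(U)\le\frac54A_K\le\frac54R_k^\star$. By Theorem 1, it suffices to prove
$$\min\{A(U),k\alpha(U)\}\le3\,(k/K)\,R_k^\star .$$
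If $K<2k$, the bound on $A(U)$ proves this. Suppose that $K\ge2k$ and $\alpha(U)>0$.

Add the leading left singular vector of $(I-\Pi_U)B$ to the range of $\Pi_U$. The resulting subspace has dimension $K+1$ and approximation error $A(U)-\alpha(U)$. This error is at least $A_{K+1}=A_K-\mu_{K+1}$, so
$$\alpha(U)\le\mu_{K+1}+A_K/(4K).$$
Also, $R_k^\star\ge A_k\ge(K-k+1)\mu_{K+1}\ge K\mu_{K+1}/2$. Therefore $\alpha(U)\le3R_k^\star/K$. □

### A.5 Proof of Proposition 1

*Part 1.* If $A(U)=0$, the law of $y$ given $(\theta,x)$ depends on $x$ only through $Ux$. For each record, independently draw $x_i'$ from the conditional law of $x$ given $Ux=Ux_i$. Given $\theta$, the simulated records $(x_i',y_i)$ have the same law as the full records.

Run any private learner on the simulated records. The simulation acts on each record separately, so privacy is preserved. Project the learned function onto the span of the coordinates of $Ux$. This span contains $w^\top x$, so the risk does not increase. Hence $R(U)\le R_d^\star$, and the reverse inequality holds by definition.

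*Part 2.* Fix $R>R_d^\star$, and take $\psi,N$ from Lemma 1. Let $u_j$ be orthonormal eigenvectors of $BB^\top$, and set
$$c_j=\mathbb E[(u_j^\top\psi)(u_j^\top\bar x)],\qquad J=\{j:c_j\ge1/2\},\qquad m=|J|.$$
In the singular bases of $B$, the diagonal entry of $B-\mathbb E\psi a^\top$ corresponding to $\mu_j>0$ is $\sqrt{\mu_j}(1-c_j)$. Thus $A_m\le\sum_{j\notin J}\mu_j\le C\kappa R$.

Let $\Pi_J$ project onto the span of $\{u_j:j\in J\}$. By Cauchy–Schwarz, and separately by $\psi\psi^\top\preceq N$,
$$m/2\le\mathbb E\,\psi^\top\Pi_J\bar x\le\min\Big\{\sqrt{m\,\mathbb E\|\psi\|^2},\ \sqrt{\operatorname{Tr}N}\Big\}.$$
Together with (9), these bounds give
$$A_m+\frac mn+\frac{m^2}{n^2\varepsilon^2}\le C\kappa R.\tag{14}$$

Let $\Pi'$ project onto the leading $\min\{m,\operatorname{rank}(\Pi_UB)\}$ left singular vectors of $\Pi_UB$. Projection does not increase singular values, so $\|(I-\Pi')B\|_F^2\le A(U)+A_m$.

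Put $z=\Pi'\bar x$, and let $E$ be the event $\|z\|^2\le4\beta m$. Markov's inequality gives $\Pr(E^c)\le1/(4\beta)$. The fourth-moment condition then gives $\mathbb E[\mathbf 1_{E^c}(u^\top z)^2]\le1/2$ for every unit $u$. Hence $H=\mathbb E[\mathbf 1_Ezz^\top]\succeq\Pi'/2$.

Set $\psi'=\mathbf 1_EH^{-1}z$, inverting $H$ on the range of $\Pi'$. Then
$$\mathbb E\psi'\psi'^\top\preceq2\Pi',\qquad\psi'\psi'^\top\preceq16\beta m\,\Pi',\qquad\mathbb E[\psi'\bar x^\top]\,\Pi'=\Pi'.$$
Consequently,
$$B-\mathbb E\psi'a^\top=(I-\mathbb E\psi'\bar x^\top)(I-\Pi')B,$$
and the first factor has operator norm at most $1+\sqrt2$. Since $\psi'$ is a function of $Ux$, we also have $\mathbb E\psi'b^\top=0$. Lemma 2 gives
$$R(U)\le C\big(A(U)+A_m+m/n+\beta s^2m^2\big).$$
Apply (14) and let $R$ decrease to $R_d^\star$. The final assertion follows from $A(U)\le\frac54R_k^\star$ and $R_d^\star\le R_k^\star$. □

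## B The Matching Example

This appendix proves Theorem 3.

### B.1 Parameters and regularity

Recall that $d\le2K$ and $\gamma^2=\frac{\tau}{10n}\sqrt{k/(K\varepsilon)}$. By the assumed bound on $n$, each of
$$qd,\qquad nkq^2d,\qquad ns^2d,\qquad n\,(d\gamma/\tau)^4\tag{15}$$
is at most $C/C_0$. We choose $C_0$ so that all four are sufficiently small. In particular, $kq<1$ and $r\le d\gamma\le\tau/2$.

Since $|\theta_j|\le\sqrt{11}$, every coordinate of $\tilde w$ has magnitude at most $1/2$. Those in the first block have magnitude at most $1/4$. Therefore
$$|\tilde w^\top\xi|\le\|\tilde w\|r\le d\gamma/2\le\tau/4,\qquad|\tilde w^\top\zeta|\le1/4,\qquad|\nu|\le\tau/2.\tag{16}$$
Thus $|y|\le1$ always, and $|y|\le\tau$ when $\zeta=0$.

The Fisher informations of the task and the noise are $(12/11)I$ and $48/\tau^2=\kappa$. Also, $\|x\|\le\|T\xi\|+\|\zeta\|\le5$. The second moments are
$$\tilde\Sigma:=\mathbb E\tilde x\tilde x^\top=\operatorname{diag}\big((q+\gamma^2)I_k,\ \gamma^2I_K\big),\qquad\Sigma=\operatorname{diag}\big((q+\gamma^2)I_k,\ (16/d)I_K\big).$$

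### B.2 Directions discarded by unregularized training

**Lemma 3.** *Let $U\in\mathcal U_K^0$ and $\mathcal K=\ker(UT)$. For each $j\le k$, there is $\Delta\in\mathcal K$ with $\Delta^{(1)}=e_j$ and $\|\Delta^{(2)}\|,\|\Delta^{(3)}\|\le3$.*

*Proof.* Let $\Gamma=\mathbb E\tilde w\tilde w^\top$ and $M=\tilde\Sigma^{1/2}\Gamma\tilde\Sigma^{1/2}$. Then $A(U)$ is the trace of the compression of $M$ to the $k$-dimensional space $\tilde\Sigma^{-1/2}\mathcal K$. The value $A_K$ is the sum of the $k$ smallest eigenvalues of $M$. The Rayleigh quotient of $M$ at $\tilde\Sigma^{-1/2}\Delta$ is
$$\frac{\|\Delta^{(1)}+\Delta^{(2)}\|^2+\|\Delta^{(2)}\|^2+4\|\Delta^{(3)}\|^2}{256\;\Delta^\top\tilde\Sigma^{-1}\Delta}.\tag{17}$$

The matrix $M$ is the direct sum of $k$ identical $2\times2$ blocks and $(4\gamma^2/256)I_{K-k}$. Taking $\Delta=(e_1,-e_1,0)$ in (17) shows that its smallest eigenvalue $\mu$ is at most $\gamma^2/256$. This eigenvalue therefore occurs in each of the $k$ blocks, and $A_K=k\mu$.

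The compression has $k$ eigenvalues, each at least $\mu$, with sum at most $(k+\frac14)\mu$. Each is therefore at most $5\mu/4$. Using (17) and $\tilde\Sigma^{-1}\preceq\gamma^{-2}I$, every $\Delta\in\mathcal K$ satisfies
$$\|\Delta^{(1)}+\Delta^{(2)}\|^2+\|\Delta^{(2)}\|^2+4\|\Delta^{(3)}\|^2\le\tfrac54\|\Delta\|^2 .$$
Substituting $\|\Delta^{(1)}+\Delta^{(2)}\|^2\ge\frac12\|\Delta^{(2)}\|^2-\|\Delta^{(1)}\|^2$ gives
$$\|\Delta^{(2)}\|^2+11\|\Delta^{(3)}\|^2\le9\|\Delta^{(1)}\|^2 .$$
The map $\Delta\mapsto\Delta^{(1)}$ is thus injective on $\mathcal K$. Since $\dim\mathcal K=k$, it is onto $\mathbb R^k$. The last display gives the norm bounds. □

### B.3 Lower bound for every private learner

Write $\operatorname{Hel}$ for the $L^2$ distance between square roots of densities. The total variation distance between two $n$-fold products is at most $\sqrt n$ times the $\operatorname{Hel}$ distance between their factors.

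**Lemma 4 (Centered perturbations).** *Let $u$ have density $f$. Let $S$ be independent of $u$, with $\mathbb ES=0$ and $|S|\le b\le1$. Then $\operatorname{Hel}(u+S,u)\le Cb^2$.*

*Proof.* Write $f=c\rho^4$, where $\rho(u)=(1-4u^2)_+$ is 4-Lipschitz. The function $f$ is $C^2$, and $|f''|\le C\rho^2$. By Taylor's theorem, the density $f_S$ of $u+S$ satisfies
$$|f_S-f|\le Cb^2(\rho+b)^2.$$
Where $\rho\ge b$, use $|\sqrt{f_S}-\sqrt f|\le|f_S-f|/\sqrt f$. Elsewhere, use $|\sqrt{f_S}-\sqrt f|\le\sqrt{|f_S-f|}$. In both cases the bound is at most $Cb^2$. Both densities vanish outside $[-3/2,3/2]$, so integration proves the claim. □

*Proof of Theorem 3, part 1.* Fix $U\in\mathcal U_K^0$, a private learner on $(Ux,y)$, and $j\le k$. Take $\Delta$ from Lemma 3, and set
$$t=\tfrac1{100},\qquad D=16\big(\Delta^{(1)},\ \Delta^{(2)}-\Delta^{(1)},\ \Delta^{(3)}/2\big).$$
Then $\|D\|\le80$. Replacing $\theta$ by $\theta'=\theta+tD$ replaces $\tilde w$ by $\tilde w'=\tilde w+t\Delta$.

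Suppose that $\theta$ and $\theta'$ both lie in the support of $\pi$. We show that the learner's output laws on these two tasks are within total variation $1/2$. Let $G_\theta$ be the law of $(Ux,y)$ on task $\theta$, conditioned on $\zeta\notin\{\pm e_j\}$.

*The rare records have little effect.* Neighboring datasets give output laws within total variation $3\varepsilon$. Under concentrated privacy, this follows from Pinsker's inequality. Under approximate privacy, it follows from $e^\varepsilon-1+\delta\le3\varepsilon$.

The true record law is a mixture that gives weight $1-q$ to $G_\theta$. Replacing the law of one record by $G_\theta$ therefore changes the output law by at most $3\varepsilon q$. Replacing all $n$ changes it by at most $0.03$. The same holds for $\theta'$.

*The other records do not separate the tasks.* Write $\xi=\xi_\parallel+\xi_{\mathcal K}$, with $\xi_{\mathcal K}\in\mathcal K$ and $\xi_\parallel\perp\mathcal K$. Reveal $(\zeta,\xi_\parallel)$ to the learner. This pair determines $Ux$, and its law does not depend on the task. The label is
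$$y=\tilde w^\top(\zeta+\xi_\parallel)+\tilde w^\top\xi_{\mathcal K}+\nu .$$
The first term is the same for both tasks, because $\Delta\perp\xi_\parallel$, and $\Delta\perp\zeta$ when $\zeta\notin\{\pm e_j\}$.

Given $(\zeta,\xi_\parallel)$, the vector $\xi_{\mathcal K}$ is symmetric about zero. For either task, the second term is thus centered, and by (16) it has magnitude at most $d\gamma/2$. Rescale by $\tau$, apply Lemma 4 to each task, and use the triangle inequality. Averaging the squared distance over $(\zeta,\xi_\parallel)$ and applying data processing gives
$$\operatorname{Hel}(G_\theta,G_{\theta'})\le C(d\gamma/\tau)^2 .$$
By (15), the $n$-fold products are within total variation $0.4$. The output laws on the two original tasks are therefore within $0.4+2(0.03)<1/2$.

*Averaging over tasks.* Write the learned predictor as $\hat w^\top\tilde x$, and let $\mathcal R_j(\theta)=\mathbb E[(\hat w_j-\tilde w_j)^2\mid\theta]$. The two targets differ by $t$, so the two squared errors of any output sum to at least $t^2/2$. The output laws overlap in mass at least $1/2$. Hence
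$$\mathcal R_j(\theta)+\mathcal R_j(\theta+tD)\ge t^2/4 .$$
The task density satisfies
$$\int|\pi(\theta+tD)-\pi(\theta)|\,d\theta\le t\int|D^\top\nabla\pi|\le t\|D\|\sqrt{12/11}<1 .$$
Thus $\min\{\pi(\theta),\pi(\theta+tD)\}$ has integral at least $1/2$. Integrating the two-task inequality against it gives $2\,\mathbb E\mathcal R_j(\theta)\ge t^2/8$.

Since $\tilde\Sigma$ is diagonal, the learner's risk is at least
$$q\sum_{j\le k}\mathbb E\mathcal R_j(\theta)\ge\frac{kqt^2}{16}=\frac{c\,k}{n\varepsilon}.\qquad\square$$

### B.4 One step of DP-SGD on the first block

Let $U^\circ=[\,I_k\ \ 0\,]$ and $z=U^\circ x=\tilde x^{(1)}$. Start DP-SGD at zero, with a full batch, clipping threshold $2\tau r$, noise multiplier $2\sqrt L/\varepsilon$, and step size $1/(2\gamma^2)$. The per-record gradient at zero is $-2yz$, so the first iterate is
$$v=\frac1{\gamma^2}\Big[\frac1n\sum_i\operatorname{clip}_{\tau r}(y_iz_i)+\mathcal N(0,s^2\tau^2r^2I_k)\Big].$$
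This is private by Section 3.

When $\zeta=0$, we have $\|yz\|\le\tau r$, so no clipping occurs. Moreover,
$$\mathbb E[yz\mid\theta,\zeta=0]=\gamma^2\tilde w^{(1)},\qquad\mathbb E[\|yz\|^2\mid\theta,\zeta=0]\le k\tau^2\gamma^2.$$
The other records have probability $kq$ and contribute vectors of norm at most $\tau r$. The bias of $v$ therefore has norm at most $2kq\tau r/\gamma^2$. Adding the squared bias, the sampling variance, and the noise variance, and using (15), gives
$$\mathbb E\|v-\tilde w^{(1)}\|^2\le\frac{k\tau^2}{n\gamma^2}\big(4nkq^2d+1+qd+ns^2d\big)\le\frac{2k\tau^2}{n\gamma^2}.$$

The other two blocks contribute $\gamma^2\,\mathbb E(\|\tilde w^{(2)}\|^2+\|\tilde w^{(3)}\|^2)\le K\gamma^2$ to the risk. The total risk is thus at most
$$(q+\gamma^2)\frac{2k\tau^2}{n\gamma^2}+K\gamma^2=3K\gamma^2+\frac{2k\tau^2}{n}\le23K\gamma^2.\tag{18}$$
Here we used $\gamma^4=\tau^2kq/(Kn)$ and $K\gamma^2\ge k\tau^2/(10n)$.

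### B.5 Both penalties select the first block

**Lemma 5.** *Over $\mathcal U_k$, each penalty in (6) is minimized exactly by the matrices with the same row space as $U^\circ$.*

*Proof.* The AvgSq penalty is $\operatorname{Tr}(U^\top U\Sigma)$. Since $q+\gamma^2<16/d$, the first block is the unique bottom $k$-dimensional eigenspace of $\Sigma$. This proves the claim for AvgSq.

The Max penalty of $U^\circ$ is $1+r$. For any $U$, any unit vector $u$ in its row space, and any $j\le k$, the points $T(\xi\pm e_j)$ show that its Max penalty is at least
$$|u_j|+r\|Tu\|=|u_j|+\sqrt{r^2+(16-r^2)(1-\|u^{(1)}\|^2)}.\tag{19}$$

Let $U_1$ consist of the first $k$ columns of $U$, and put $H=U_1^\top U_1$. If $H$ has an eigenvalue below $1/2$, so does $U_1U_1^\top$. Some unit vector in the row space then has $\|u^{(1)}\|^2<1/2$, and (19) exceeds $\sqrt8>1+r$.

Otherwise $I/2\preceq H\preceq I$, so $H-H^2\succeq(I-H)/2$. If the row space is not the first block, then $h=1-H_{jj}\in(0,1/2]$ for some $j\le k$. The unit vector $u=U^\top Ue_j/\sqrt{1-h}$ satisfies
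$$u_j=\sqrt{1-h},\qquad1-\|u^{(1)}\|^2=\frac{(H-H^2)_{jj}}{1-h}\ge\frac h2 .$$
Thus (19) is at least $\sqrt{1-h}+\sqrt{r^2+(16-r^2)h/2}$. This function of $h$ is concave, equals $1+r$ at zero, and exceeds $2>1+r$ at $h=1/2$. It therefore exceeds $1+r$ throughout $(0,1/2]$. □

*Proof of Theorem 3, part 2.* A minimizer of (6) has penalty at most that of $U^\circ$ plus $A(U^\circ)/\lambda$. Both penalties are continuous on the compact set $\mathcal U_k$. By Lemma 5, the row spaces of the minimizers therefore converge uniformly to the first block as $\lambda\to\infty$.

Apply the step of Appendix B.4, with the same settings, to the features $Ux$. It is private for every $U$. Its risk is continuous in $U$ and depends only on the row space. By (18), for all sufficiently large $\lambda$ its risk at every minimizer is at most
$$24K\gamma^2=\frac{24\sqrt{48}}{10\,n}\sqrt{\frac{kK}{\kappa\varepsilon}}.$$
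Dividing the bound of part 1 by this quantity gives the stated ratio. □
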